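# The Sample Variance Test Can Square the Condition Number in Dynamic Sampling Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic sampling method of Byrd, Chin, Nocedal and Wu enlarges its batch when the sample variance is large relative to the batch gradient. Its complexity bound is $O(\kappa\omega/\lambda\epsilon)$ gradient evaluations, where $\kappa$ is the condition number, $\lambda$ the convexity constant, $\omega$ a variance bound and $\epsilon$ the accuracy. This bound was proved for a model with prescribed batch sizes. We show that it fails for the method itself.

For every test parameter in $(0,1)$, every sufficiently large $\kappa$ and every $\epsilon\le\omega/10\lambda$, we construct a quadratic problem with bounded symmetric noise on which the method needs $\Omega(\kappa^2\omega/\lambda\epsilon)$ evaluations with probability at least $0.8$. This holds for the standard constant steplength and for Armijo backtracking by halving. The order is attained by a constant-steplength version in which the growth of the batch is safeguarded above and below. For that version we also determine the worst-case cost under every higher moment assumption, up to a factor $\log\kappa$.

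## 1 Introduction

A mini-batch method can take its sample sizes from a schedule fixed in advance, or it can infer them from the gradients it computes. A schedule is easy to analyze but must be tuned to the problem. Byrd, Chin, Nocedal and Wu [2] proposed an influential rule of the second kind, now called the *norm test*. Their Algorithm 3.1 compares the estimated variance of the batch gradient with its squared norm. When the comparison is unfavorable, the sample size is increased, and it is never reduced.

The complexity analysis in [2] replaces this test by a geometric schedule. Write $s=\omega/(\lambda\epsilon)$, and suppose that the initial optimality gap is at most $\omega/\lambda$. Corollary 4.3 of [2] then gives a cost of $O(\kappa s)$ gradient evaluations, which is compared there with a bound of roughly $O(\kappa^2s)$ for the stochastic gradient method. We ask how much of this guarantee extends to the algorithm that actually performs the test.

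The first part of the paper shows that a full factor of $\kappa$ is lost. Under the same assumptions on the Hessian and the variance, and for large $\kappa$ and $s\ge10$, the algorithm can require $\Omega(\kappa^2s)$ evaluations. The result covers constant steplengths and a backtracking line search. With Nesterov's momentum the corresponding lower bound is $\Omega(\kappa s)$, so acceleration can at best recover the bound of [2].

The cause is an accumulation of false alarms. In a batch of size $n$, one gradient of norm well above $n\|\nabla J\|$ dominates both sides of the test and makes it fail. A variance bound allows this to happen with probability of order $\omega/(n\|\nabla J\|^2)$. Each such failure multiplies $n$ by a constant. The expected *increase* per iteration can therefore be of order $\omega/\|\nabla J\|^2$, which is the entire sample size that the test is meant to select. If halving the gradient takes $T$ iterations, the batch becomes $T$ times too large.

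The second part gives upper bounds. With steplength $1/L$ and two safeguards on the growth of the sample, the worst-case cost is $\Theta(\kappa^2s)$. If the noise has a bounded $p$th moment, the excess cost is governed by $\kappa(\kappa s^{p/2})^{1/(p-1)}$. A voting version of the safeguarded test reduces the loss from $\kappa$ to $\log\kappa$. A Gaussian example, started with at least $s$ samples, shows that this logarithm is unavoidable for a broad class of tests.

## 2 Preliminaries

We minimize $J(w)=\mathbb E[\ell(w;\xi)]$ over $w\in\mathbb R^m$, using independent samples of $\xi$. This is the large training set limit in which the test of [2] is formulated. We assume that the sample gradients are unbiased and that, for all $w$ and some $p\ge2$,

$$\lambda I\preceq\nabla^2J(w)\preceq LI,\qquad \mathbb E\|\nabla\ell(w;\xi)-\nabla J(w)\|^p\le\omega^{p/2}.\tag{2.1}$$

For $p=2$ these are conditions (4.2) and (4.22) of [2]. Norms are Euclidean, $w_*$ is the minimizer, and

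$$\kappa=L/\lambda,\qquad s=\omega/(\lambda\epsilon),\qquad \gamma_*=\sqrt{2\lambda\epsilon},\qquad D_k=J(w_k)-J(w_*).$$

> **Algorithm 2.1: Gradient Method with the Sample Variance Test**
>
> Given $w_0$, an integer $n_0\ge2$ and $\theta\in(0,1)$, repeat for $k=0,1,\dots$
>
> 1. Draw a *test batch* of $n_k$ gradients at $w_k$. Compute their mean $\bar g_k$ and $V_k=\frac1{n_k-1}\sum_i\|\nabla\ell(w_k;\xi_i)-\bar g_k\|^2$.
> 2. Set $\hat n_k=V_k/(\theta^2\|\bar g_k\|^2)$. The test *fails* if $\hat n_k>n_k$. Choose an integer $n_{k+1}\ge n_k$.
> 3. Draw $n_{k+1}-n_k$ further gradients, and let $g_k$ be the mean of all $n_{k+1}$.
> 4. Choose $\alpha_k>0$ and set $w_{k+1}=w_k-\alpha_kg_k$.

We use the conventions $0/0=0$ and $V/0=\infty$ for $V>0$. A rule for step 2 is *admissible* if it depends only on the past and the test batch, and if

$$n_{k+1}\ge\min\{2n_k,\hat n_k\}\qquad\text{for all }k\ge1.\tag{2.2}$$

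Algorithm 3.1 of [2] takes $n_1=n_0$ and then $n_{k+1}=\max\{n_k,\lceil\hat n_k\rceil\}$, which is admissible. So are the rules that double the sample after a failure, cap its growth at a factor of two, or add a minimum rate of growth.

Let $N(\epsilon)$ be the number of gradient evaluations made before the first iterate with $D_k\le\epsilon$ is produced. Function evaluations in a line search are not charged.

We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the history at the start of iteration $k$. Let $S_k$ and $S_k'$ be the sums of the gradient errors drawn in steps 1 and 3, so that

$$e_k\overset{\rm def}=g_k-\nabla J(w_k)=(S_k+S_k')/n_{k+1}.\tag{2.3}$$

This error may be biased, because $n_{k+1}$ depends on the test batch. Given that batch, however, $S_k'$ is centered. Hence

$$\mathbb E_k\|e_k\|^2\le\mathbb E_k\left[\frac{\|S_k\|^2+(n_{k+1}-n_k)\omega}{n_{k+1}^2}\right]\le\frac{2\omega}{n_k}.\tag{2.4}$$

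## 3 Growth of the Sample under the Variance Test

This section studies steps 1–3 without specifying how the iterates are updated.

### 3.1 The Effect of One Large Gradient

Since $\theta<1$, we can fix $\eta\in(0,1)$ and $\rho\in(1,2]$, depending only on $\theta$, such that

$$\frac{1-\eta}{\theta^2(1+2\eta)^2}\ge\rho.\tag{3.1}$$

**Lemma 3.1** *Let a test batch consist of $G+\xi_1,\dots,G+\xi_n$, where $G$ is fixed, $n\ge2$, and the $\xi_i$ are independent copies of a symmetric random vector $\xi$. If $t>0$ and $n\|G\|\le\eta t$, then*

$$\mathbb P(\hat n\ge\rho n)\ge\frac\eta4\min\{1,\;n\,\mathbb P(\|\xi\|\ge t)\}.$$

**Proof.** Put $S=\sum_i\xi_i$ and $Q=\sum_i\|\xi_i\|^2$. One term of norm at least $t$ suffices for $Q\ge t^2$. This event therefore has probability at least $\frac12\min\{1,n\mathbb P(\|\xi\|\ge t)\}$.

Condition on the $\xi_i$ up to their signs. Then $Q$ is fixed and $\|S\|^2$ has mean $Q$. By Markov's inequality, $\|S\|^2\le(1+\eta)Q$ with conditional probability at least $\eta/(1+\eta)\ge\eta/2$. When both events occur,

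$$\frac Vn=\frac{Q-\|S\|^2/n}{n(n-1)}\ge(1-\eta)\frac Q{n^2},\qquad \|\bar g\|\le\|G\|+\frac{\|S\|}n\le(1+2\eta)\frac{\sqrt Q}n.$$

By (3.1), these inequalities give $\hat n\ge\rho n$. $\square$

### 3.2 The Noise Distribution

We need false alarms at every sample size up to a target, without exceeding the moment bound. A truncated power law achieves this. Suppose that $s\ge10$, let $M\ge1$ be a parameter, and define

$$X=\left(\frac{M\omega^{p/2}}{\gamma_*}\right)^{1/(p-1)},\qquad b^3=\frac{X\gamma_*^2}{16M^2}.\tag{3.2}$$

Let $U$ be uniform on the unit sphere of a subspace of dimension $d\ge1$. Independently, let $R\in(0,X]$ have the tail below, and set

$$\xi=RU,\qquad \mathbb P(R\ge t)=\min\{1,(b/t)^{3/2}\}\quad(0<t\le X).\tag{3.3}$$

This noise is bounded and symmetric. It satisfies (2.1), because

$$\mathbb E R^p\le\int_0^Xpt^{p-1}(b/t)^{3/2}\,dt\le4b^{3/2}X^{p-3/2}=\omega^{p/2}.$$

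Since $\gamma_*\le\sqrt\omega$, we have $X\ge\sqrt\omega$, and the last equality then gives $b\le\sqrt\omega$.

The natural scale of the error in a batch is

$$\sigma_k\overset{\rm def}=b\,n_k^{-1/3}.$$

**Lemma 3.2** *Suppose that the sample gradients are $\nabla J(w)+\xi$, with $\xi$ given by (3.3), and that the sample size rule is admissible. Then $\mathbb E_k\|e_k\|\le10\sigma_k$. If, in addition, $k\ge1$ and $\Gamma>0$ satisfies $\|\nabla J(w_k)\|\le\Gamma$ and $n_k\Gamma\le\eta X$, then*

$$\mathbb P_k(n_{k+1}\ge\rho n_k)\ge\frac\eta4\min\left\{1,\Big(\frac{\eta\sigma_k}\Gamma\Big)^{3/2}\right\}.\tag{3.4}$$

**Proof.** Split a sum of $n$ copies of $\xi$ at the level $t_0=bn^{2/3}$. Integrating the tail in (3.3) gives

$$n\,\mathbb E[R^2;R\le t_0]\le4t_0^2,\qquad n\,\mathbb E[R;R>t_0]\le3t_0.$$

The truncated terms are centered, so the expected norm of the sum is at most $2t_0+3t_0=5bn^{2/3}$. Apply this to $S_k$ and, conditionally on the test batch, to $S_k'$. Each contributes at most $5\sigma_k$ to the expected norm of (2.3).

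Inequality (3.4) follows from (2.2) and Lemma 3.1 with $t=n_k\Gamma/\eta$. $\square$

### 3.3 A General Lower Bound

We consider methods whose gradient has a slow part, of size $\gamma_k$, and a part of size $r_k$ that responds stably to the noise. Precisely, suppose that $\gamma_k>0$ and $r_k\ge0$ are determined at the start of iteration $k$, that $r_0\le\gamma_0=\sqrt\omega$, and that for all $k$

$$\|\nabla J(w_k)\|\le\gamma_k+r_k,\tag{3.5}$$

$$r_{k+1}\le(1-1/B)\,r_k+B(\gamma_k+\|e_k\|),\tag{3.6}$$

$$(1-B/T)\gamma_k\le\gamma_{k+1}\le\gamma_k,\qquad\sum_{j\le k}\frac1{\gamma_j}\le\frac{BT}{\gamma_k}.\tag{3.7}$$

Here $B\ge2$ is a constant, and $T$ is the time scale on which $\gamma_k$ decays. Let $\tau$ be the first $k$ with $\gamma_k\le\gamma_*$. By (3.7), $\tau\le BT\gamma_0/\gamma_*$.

**Theorem 3.3** *There are constants $\delta,c,T_0>0$, depending only on $p$, $\theta$ and $B$, with the following property. Let $T\ge T_0$ and $s\ge10$. Let the sample gradients be $\nabla J(w)+\xi$, with $\xi$ given by (3.2)–(3.3) for $M=\delta T$. If the sample size rule is admissible and (3.5)–(3.7) hold, then with probability at least $0.9$,*

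$$\sum_{k<\tau}n_k\ge c\,T\,\big(Ts^{p/2}\big)^{1/(p-1)}.$$

**Proof.** We first show that the gradient is often of order $\gamma_*$, and then count the false alarms at those iterations. The constants $c_2,C_2,C_3,K$ below depend only on $\theta$ and $B$. We choose $\delta$ after them and $T_0$ last, so both $T$ and $M$ may be assumed large.

*Step 1: a drift inequality.* Define

$$\Lambda=20B^2,\qquad\chi=\frac\eta4\Big(\frac\eta{1+\Lambda}\Big)^{3/2}(1-\rho^{-1/3}),\qquad\beta=\frac\chi{20B},\qquad W_k=\sigma_k+\beta r_k.$$

By (3.6) and Lemma 3.2,

$$\mathbb E_kW_{k+1}-W_k\le(\mathbb E_k\sigma_{k+1}-\sigma_k)-\frac\beta Br_k+10\beta B\sigma_k+\beta B\gamma_k.\tag{3.8}$$

The first term on the right is never positive. For $k<\tau$ we distinguish three cases.

(i) Suppose that $\sigma_k\le\gamma_k$, which includes $k=0$. Then the right side of (3.8) is at most $-\beta r_k/B-\sigma_k+(1+11\beta B)\gamma_k$.

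(ii) Suppose that $r_k\ge\Lambda\sigma_k$. Then it is at most $-\beta r_k/(2B)+\beta B\gamma_k$, and $r_k\ge(r_k+\sigma_k)/2$.

(iii) In the remaining case, $\|\nabla J(w_k)\|\le\Gamma$ with $\Gamma=(1+\Lambda)\sigma_k$. Since $\sigma_k>\gamma_k>\gamma_*$,

$$n_k\sigma_k=b^3/\sigma_k^2\le X/(16M^2).$$

Thus $n_k\Gamma\le\eta X$ for large $M$, and (3.4) gives $\mathbb E_k\sigma_{k+1}\le(1-\chi)\sigma_k$. The right side of (3.8) is then at most $-\chi\sigma_k/2-\beta r_k/B+\beta B\gamma_k$.

It follows that, for some $c_2\in(0,\frac12)$ and $C_2>0$,

$$\mathbb E_kW_{k+1}\le(1-2c_2)W_k+C_2\gamma_k\qquad(k<\tau).$$

For large $T$, the first inequality in (3.7) yields

$$\mathbb E_k\frac{W_{k+1}}{\gamma_{k+1}^2}\le(1-c_2)\frac{W_k}{\gamma_k^2}+\frac{2C_2}{\gamma_k}.$$

Sum up to the bounded stopping time $\tau$. Using $W_0\le2\gamma_0$ and (3.7), we obtain

$$c_2\,\mathbb E\sum_{k<\tau}\frac{W_k}{\gamma_k^2}\le\frac{2+2C_2BT}{\gamma_*}.\tag{3.9}$$

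*Step 2: the last halving of $\gamma_k$.* Let $\mathcal I=\{k:\gamma_*<\gamma_k\le2\gamma_*\}$ and $T'=T/(9B)$. Since $s\ge10$, we have $\gamma_0>2\gamma_*$. Hence $0\notin\mathcal I$, and (3.7) gives $|\mathcal I|\ge\lfloor T/(2B)\rfloor\ge3T'$. By (3.9),

$$\mathbb E\sum_{k\in\mathcal I}(\sigma_k+r_k)\le C_3T\gamma_*.$$

Set $K=2+180BC_3$, and call $k\in\mathcal I$ *regular* if $\sigma_k+r_k\le(K-2)\gamma_*$. The expected number of other indices in $\mathcal I$ is at most $T'/20$. With probability at least $0.95$, there are therefore at least $2T'$ regular indices.

*Step 3: counting false alarms.* Define the target size

$$n^*=\frac{\eta X}{K\gamma_*}=\frac\eta K\Big(\delta T\,(s/2)^{p/2}\Big)^{1/(p-1)}.\tag{3.10}$$

Suppose that $k$ is regular and $n_k\le n^*$. Then (3.4) applies with $\Gamma=K\gamma_*$, and the minimum equals its second argument because $\sigma_k\le\Gamma$. Substituting (3.2) gives

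$$\mathbb P_k(n_{k+1}\ge\rho n_k)\ge\frac{\eta^2}{16KM}\Big(\frac{n^*}{n_k}\Big)^{1/2}.\tag{3.11}$$

On the other hand, the sample size never decreases. On every sample path, therefore,

$$\sum_k\Big(\frac{n_k}{n^*}\Big)^{1/2}\mathbf 1\{n_k\le n^*,\ n_{k+1}\ge\rho n_k\}\le\frac1{1-\rho^{-1/2}}.$$

Take expectations and use (3.11). The expected number of regular indices with $n_k\le n^*$ is at most

$$\frac{16K\delta T}{\eta^2(1-\rho^{-1/2})}.$$

Choose $\delta$ to make this at most $T'/20$. With probability at least $0.95$, there are then at most $T'$ such indices.

Together with Step 2, this shows that with probability at least $0.9$, at least $T'$ indices $k<\tau$ have $n_k>n^*$. The theorem follows from (3.10). $\square$

## 4 Lower Bounds for Dynamic Batch Gradient Methods

Write $w=(x,y)\in\mathbb R\times\mathbb R^d$, let $\mu\in[L/2,L]$, and consider the convex losses

$$\ell(w;\xi)=\frac\lambda2x^2+\frac\mu2\|y\|^2+\xi^Ty,\tag{4.1}$$

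with $\xi$ given by (3.3). Assumption (2.1) holds when $\kappa\ge2$. Put $\gamma_k=\lambda x_k$ and $h_k=\mu y_k$, so that $\nabla J(w_k)=(\gamma_k,h_k)$.

We always start with $\|h_0\|\le\gamma_0=\sqrt\omega$, which ensures that $D_0\le\omega/\lambda$. Since $D_k\ge\gamma_k^2/(2\lambda)>\epsilon$ for $k<\tau$,

$$N(\epsilon)\ge\sum_{k<\tau}n_k.\tag{4.2}$$

### 4.1 Bounded Steplengths

The error $e_k$ lies in the $y$-space. With $v_k=h_k+e_k$ and $u_k=\alpha_k\mu$, step 4 of Algorithm 2.1 reads

$$\gamma_{k+1}=(1-\alpha_k\lambda)\gamma_k,\qquad h_{k+1}=(1-u_k)v_k-e_k=(1-u_k)h_k-u_ke_k.\tag{4.3}$$

Fix $c_1\in(0,\frac12]$. The Armijo condition requires the sampled objective to decrease by at least $c_1\alpha_k\|g_k\|^2$. For (4.1) this means

$$\alpha_k\big(\lambda\gamma_k^2+\mu\|v_k\|^2\big)\le2(1-c_1)\big(\gamma_k^2+\|v_k\|^2\big).\tag{4.4}$$

Every steplength up to $1/\mu$ satisfies (4.4). In particular, so do the constant steplengths $1/L$ and $(1-\theta)/L$ used in [2].

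**Theorem 4.1** *Fix $p\ge2$, $\theta\in(0,1)$, $c_1\in(0,\frac12]$ and $A\ge1$. There are $c,\kappa_0>0$ such that, whenever $\kappa\ge\kappa_0$ and $s\ge10$, some two-dimensional problem (4.1), satisfying (2.1) and $D_0\le\omega/\lambda$, has the following property. For every $n_0\ge2$, every admissible sample size rule, and every rule selecting Armijo steplengths in $[1/(AL),A/L]$,*

$$N(\epsilon)\ge c\,\kappa\,\big(\kappa s^{p/2}\big)^{1/(p-1)}\tag{4.5}$$

*with probability at least $0.9$. For $p=2$, the right side is $c\,\kappa^2\omega/(\lambda\epsilon)$.*

**Proof.** We give the argument for arbitrary $d$ and $\mu\in[L/2,L]$. The statement is the case $d=1$, $\mu=L$. Take $r_k=\|h_k\|$, with $r_0=\gamma_0$, and $T=\kappa$.

Condition (3.5) is immediate. The ratio $\gamma_{k+1}/\gamma_k$ lies in $[1-A/\kappa,\,1-1/(A\kappa)]$, so (3.7) holds when $B\ge A$ and $\kappa>A$.

To verify (3.6), note that $1/(2A)\le u_k\le A$. If $u_k\le2-c_1$, then $|1-u_k|\le q$, where $q=\max\{1-1/(2A),1-c_1\}<1$. If $u_k>2-c_1$, then (4.4) implies $c_1\|v_k\|^2\le2\gamma_k^2$. In both cases (4.3) gives

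$$r_{k+1}\le q\,r_k+2\|e_k\|+A\sqrt{2/c_1}\;\gamma_k.$$

Thus (3.5)–(3.7) hold with $B$ depending only on $A$ and $c_1$. Apply Theorem 3.3 and (4.2). $\square$

### 4.2 Backtracking from an Arbitrarily Long Step

A line search might escape the example by taking a step of length near $1/\lambda$. We prevent this by keeping $h_k$ from becoming small. To do so, we choose $\mu$ so that no trial step annihilates $h_k$, and $d$ so that the noise is unlikely to cancel it.

**Theorem 4.2** *Let $\alpha_k$ be the first of $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\dots$ that satisfies the Armijo condition, where $\bar\alpha\ge1/L$ is arbitrary. There are $c,\kappa_0>0$, depending only on $p$, $\theta$ and $c_1$, such that the following holds whenever $\kappa\ge\kappa_0$ and $s\ge10$. On some problem (4.1) of dimension $O(\log\kappa+\log\log s)$, satisfying (2.1) and $D_0\le\omega/\lambda$, inequality (4.5) holds with probability at least $0.8$, for every $n_0\ge2$ and every admissible rule.*

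**Proof.** Choose $\mu\in(L/2,L]$ so that $\bar\alpha\mu=\frac32\cdot2^j$ for an integer $j$. Every trial value $u=\alpha\mu$ then satisfies $|1-u|\ge u/3$. The accepted value is at least $\frac12$. Set

$$A=2\cdot10^5,\qquad k_0=\lceil\kappa\log s\rceil,\qquad d=2+\lceil\log_2(10k_0)\rceil,$$

and take $r_k=\|h_k\|$ with $r_0=\gamma_0$.

Consider a modified method that uses the step $1/L$ whenever backtracking returns a step above $A/L$. The proof of Theorem 4.1 applies to it. Its steps are at least $1/(2L)$, so $\tau\le k_0$. It therefore suffices to show that, with probability at least $0.9$, no modification occurs for $k<k_0$. This is clear if $\bar\alpha\mu<6$, so assume that $\bar\alpha\mu\ge6$.

Given the past, the direction of $S_k$ is uniform. Given also the test batch, the direction of $S_k'$ is uniform. If either sum vanishes, assign it an independent uniform direction. Thus $e_k$ lies in a uniformly distributed two-dimensional subspace of $\mathbb R^d$.

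The squared distance from a fixed unit vector to this subspace has the $\mathrm{Beta}((d-2)/2,1)$ distribution. The distance is consequently below $\frac12$ with probability $2^{-(d-2)}$. By a union bound, with probability at least $0.9$,

$$\|t h_k+t'e_k\|\ge\tfrac12\max\{|t|\,r_k,\ |t'|\,\|e_k\|\}\qquad\text{for all }t,t'\in\mathbb R,\ k<k_0.\tag{4.6}$$

On this event we prove by induction that $r_k\ge\gamma_k/100$ and that no modification occurs. If $r_k\ge\gamma_k/100$, then (4.6) gives $\|v_k\|\ge\gamma_k/200$. By (4.4), backtracking returns $u_k\le2(1+200^2)$, so its step is at most $A/L$. Next, (4.3) and (4.6) give

$$r_{k+1}\ge\frac{u_k}6\max\{r_k,\|e_k\|\}\ge\frac{u_k}{12}\|v_k\|.\tag{4.7}$$

If $u_k\ge6$, then $r_{k+1}\ge r_k$. If $u_k<6$, the step $2\alpha_k$ was tried and rejected, and hence

$$12\big((\lambda/\mu)\gamma_k^2+\|v_k\|^2\big)>\gamma_k^2.$$

For $\kappa\ge96$ this implies $\|v_k\|\ge\gamma_k/4$, and (4.7) gives $r_{k+1}\ge\gamma_k/96$. Since $0<\gamma_{k+1}\le\gamma_k$ for $\kappa>A$, the induction is complete. $\square$

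### 4.3 Momentum

Let $T=\sqrt\kappa$ and $z_0=w_0$, and replace step 4 by Nesterov's iteration [12]:

$$z_{k+1}=w_k-\frac1Lg_k,\qquad w_{k+1}=z_{k+1}+\frac{T-1}{T+1}(z_{k+1}-z_k).\tag{4.8}$$

**Corollary 4.3** *Let $p=2$. There are $c,\kappa_0>0$, depending only on $\theta$, such that the following holds for $\kappa\ge\kappa_0$ and $s\ge10$. On some two-dimensional problem (4.1) with $D_0\le\omega/\lambda$, iteration (4.8) with any admissible rule makes at least $c\kappa s$ evaluations, with probability at least $0.9$, before either $w_k$ or $z_k$ is $\epsilon$-optimal.*

**Proof.** Take $d=1$, $\mu=L$ and $y_0=0$. The second coordinate of $z_{k+1}$ is $-e_k/L$, so $|h_{k+1}|\le2|e_k|+|e_{k-1}|$, where $e_{-1}=0$. Hence (3.5) and (3.6) hold for $r_0=0$ and $r_{k+1}=r_k/2+2|e_k|$.

The recurrence for the first coordinate has the double root $1-1/T$. Solving it gives

$$\gamma_k=\gamma_0\Big(1+\frac k{T+1}\Big)\Big(1-\frac1T\Big)^k,\qquad \lambda z_k^{(1)}=\gamma_0\Big(1+\frac kT\Big)\Big(1-\frac1T\Big)^k\ge\gamma_k.$$

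Thus $1-1/T\le\gamma_{k+1}/\gamma_k\le1$ and $\gamma_{j+i}/\gamma_j\le(1+i/T)e^{-i/T}$. The last expression sums over $i\ge0$ to at most $3T$. Theorem 3.3 applies with $B=3$ and gives the bound $cT^2s$. $\square$

## 5 Upper Bounds and Other Tests

We begin by bounding the probability of a false alarm. Symmetry of the noise is no longer assumed.

For $p>2$ we use the following case of the Fuk–Nagaev inequality of Einmahl and Li [5]. If $Z_1,\dots,Z_n$ are independent centered vectors in a Euclidean space and $\sum_i\mathbb E\|Z_i\|^2\le v$, then for all $t>0$,

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge2\sqrt v+t\Big)\le e^{-t^2/(3v)}+C_p\,t^{-p}\sum_i\mathbb E\|Z_i\|^p,\tag{5.1}$$

where $C_p$ depends only on $p$.

**Lemma 5.1** *Assume (2.1). At a point with gradient $G\ne0$, a batch of size $n\ge2$ fails the test with probability at most $6\omega/(\theta^2n\|G\|^2)$. Moreover, there is $C=C(p,\theta)$ such that this probability is at most $1/(18\kappa)$ whenever*

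$$n^2\|G\|^2\ge C\omega\big(n\log(2\kappa)+(\kappa n)^{2/p}\big).$$

**Proof.** Let $\xi_i$ denote the gradient errors, and define $S$ and $Q$ as in Lemma 3.1. We have $V/n\le2Q/n^2$ and $\|\bar g\|\ge\|G\|-\|S\|/n$. Failure therefore implies

$$n\|G\|<\|S\|+\frac{\sqrt{2Q}}\theta\le\frac{\sqrt3}\theta\sqrt{\|S\|^2+Q}.$$

Since $\mathbb E[\|S\|^2+Q]\le2n\omega$, Markov's inequality proves the first assertion, and also the second when $p=2$.

For $p>2$, let $Z_i\in(\mathbb R^m)^{n+1}$ have $\xi_i$ in blocks $0$ and $i$, and zeros elsewhere. Then $\|\sum_iZ_i\|^2=\|S\|^2+Q$. Apply (5.1) with $v=2n\omega$ and with $t$ a sufficiently large multiple of $\sqrt{n\omega\log(2\kappa)}+\sqrt\omega\,(\kappa n)^{1/p}$. $\square$

Suppose that the sample grows only after a failure, and by a factor of at most two. However the iterates are generated, the lemma gives

$$\mathbb E_k[n_{k+1}-n_k]\le\frac{6\omega}{\theta^2\|\nabla J(w_k)\|^2}.$$

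The right side is at most $3s/\theta^2$ while $D_k>\epsilon$. The first $j$ iterations, stopped at an $\epsilon$-optimal point, therefore have expected cost at most $jn_0+3j^2s/\theta^2$. This is the quadratic growth exhibited in Theorem 3.3.

### 5.1 Complexity of a Safeguarded Method

To obtain a complete complexity bound we add two safeguards. We cap the growth of the sample, since the denominator of $\hat n_k$ can vanish. We also impose a minimum geometric rate, as in the analysis of [2].

Let $a=1+1/(4\kappa)$, $\nu_0=n_0$ and $n_k=\lceil\nu_k\rceil$, where

$$\nu_{k+1}=\begin{cases}a\nu_k&\text{if the test is passed,}\\ \max\{a\nu_k,\min\{2n_k,\hat n_k\}\}&\text{otherwise.}\end{cases}\tag{5.2}$$

This rule is admissible, so the lower bounds of Section 4 apply to it. Since $\nu_k\ge2$, we have $n_k\le\frac32\nu_k$ and $a\nu_k\le\nu_{k+1}\le3\nu_k$.

**Theorem 5.2** *Assume (2.1) and $D_0\ge\epsilon$. Run Algorithm 2.1 with rule (5.2) and $\alpha_k=1/L$. Stop at the first index $k^*$ with $\nu_{k^*}\ge\bar n$, where*

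$$\bar n=C\Big(s\log(2\kappa)+\big(\kappa s^{p/2}\big)^{1/(p-1)}\Big)+2n_0\sqrt{D_0/\epsilon}$$

*and $C=C(p,\theta)$ is sufficiently large. Then $\mathbb ED_{k^*}\le\epsilon$, and at most $23\kappa\bar n$ gradients are evaluated.*

**Proof.** The stopping time is bounded and $\nu_{k^*}\le3\bar n$. The cost is therefore at most $\frac92\bar n\sum_{j\ge0}a^{-j}\le23\kappa\bar n$.

To bound the error we start, as in [6], from

$$D_{k+1}\le D_k-\frac{\|\nabla J(w_k)\|^2}{2L}+\frac{\|e_k\|^2}{2L}\le\Big(1-\frac1\kappa\Big)D_k+\frac{\|e_k\|^2}{2L}.$$

These inequalities follow from Taylor's theorem and $\|\nabla J(w_k)\|^2\ge2\lambda D_k$, and do not require $e_k$ to be centered.

Put $Y_k=\nu_k^2D_k$ and $\zeta_k=9\nu_k^2\|e_k\|^2/(2L)$. Since $a^2(1-1/\kappa)\le1-1/(2\kappa)$,

$$Y_{k+1}\le\begin{cases}(1-\frac1{2\kappa})Y_k+\zeta_k&\text{if the test is passed,}\\9Y_k+\zeta_k&\text{otherwise.}\end{cases}\tag{5.3}$$

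Define the increasing function

$$F(\nu)=C'\frac\omega\lambda\big(\nu\log(2\kappa)+(\kappa\nu)^{2/p}\big).$$

For sufficiently large $C'$, Lemma 5.1 bounds the failure probability by $1/(18\kappa)$ whenever $9Y_k>F(\nu_k)$. By (2.4), we may also assume that $\mathbb E_k\zeta_k\le F(\nu_k)/(2\kappa)$.

Let $\Phi_k=\max\{Y_k-F(\nu_k),0\}$. If $9Y_k\le F(\nu_k)$, then (5.3) gives $\Phi_{k+1}\le\zeta_k$. Otherwise it gives

$$\mathbb E_k\Phi_{k+1}\le\Big(1-\frac1{2\kappa}\Big)\Phi_k+\frac{Y_k}{2\kappa}+\mathbb E_k\zeta_k.$$

Since $Y_k\le\Phi_k+F(\nu_k)$, in both cases

$$\mathbb E_k\Phi_{k+1}\le\Phi_k+F(\nu_k)/\kappa.\tag{5.4}$$

For $t\le1$ we have $F(t\nu)\le t^{2/p}F(\nu)$. Geometric growth therefore implies

$$\sum_{k<k^*}F(\nu_k)\le F(\bar n)\sum_{j\ge0}a^{-2j/p}=O(p\kappa)F(\bar n).$$

Sum (5.4) up to $k^*$ and use $F(\nu_{k^*})\le3F(\bar n)$. We obtain

$$\mathbb ED_{k^*}\le\frac{\mathbb EY_{k^*}}{\bar n^2}\le\frac{n_0^2D_0}{\bar n^2}+C''\frac\omega\lambda\left(\frac{\log(2\kappa)}{\bar n}+\frac{\kappa^{2/p}}{\bar n^{2-2/p}}\right),$$

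with $C''=C''(p,\theta)$. The right side is at most $\epsilon$ for large $C$. $\square$

Apply the theorem with $\epsilon/10$ in place of $\epsilon$, and use Markov's inequality. For fixed $n_0$, $D_0\le\omega/\lambda$ and $s\ge10$, we find that with probability at least $0.9$,

$$N(\epsilon)=O\Big(\kappa s\log(2\kappa)+\kappa\big(\kappa s^{p/2}\big)^{1/(p-1)}\Big).\tag{5.5}$$

For $p=2$ this matches Theorem 4.1, and for every $p$ its second term does.

The first term is sharp up to the logarithm, even without noise. Take (4.1) with $\xi=0$, $y_0=0$ and $\gamma_0=\sqrt\omega$, and start from $n_0=\lceil\sqrt s\,\rceil$. This choice of $n_0$ leaves (5.5) unchanged, but the slow growth rate in (5.2) then yields a cost below $\kappa s$, so this noiseless example does not establish sharpness. We instead establish the necessity of the first term, including its logarithm, in the regime $n_0=\lceil s\rceil$, $D_0=4\epsilon$, where Theorem 5.2 again gives (5.5). **For $p>2$, our claim to determine the worst-case cost is therefore restricted to the class of initial conditions $n_0\sqrt{D_0/\epsilon}=O(s)$ taken as a whole.** We do not prove the first term sharp for fixed $n_0$.

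Table 5.1 summarizes the case $p=2$, which needs no such restriction.

| Sample sizes | Step | Gradient evaluations | Source |
|---|---|---|---|
| Prescribed geometric | $1/L$ | $O(\kappa s)$ | [2] |
| Any admissible rule | $1/L$ or backtracking | $\Omega(\kappa^2s)$ | Theorems 4.1, 4.2 |
| Rule (5.2) | $1/L$ | $\Theta(\kappa^2s)$ | Theorems 4.1, 5.2 |
| Any admissible rule | Momentum (4.8) | $\Omega(\kappa s)$ | Corollary 4.3 |

*Table 5.1: Worst-case costs for $p=2$, fixed $n_0$, $D_0\le\omega/\lambda$, $s\ge10$ and large $\kappa$.*

### 5.2 Changing the Test

A more robust test can reduce the rate of false alarms. Some loss remains for any test that examines one batch, reacts to pure noise, and never lets the sample shrink.

Call a nondecreasing sample size rule *$(\rho,\pi_0)$-responsive*, where $\rho>1$ and $\pi_0>0$, if for every $n\ge n_0$ there is a set $\mathcal A_n$ of scalar test batches with two properties:

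- For $k\ge1$, a batch in $\mathcal A_n$ causes the size to grow by a factor of at least $\rho$.
- A batch of independent $\mathcal N(0,\omega)$ variables lies in $\mathcal A_n$ with probability at least $\pi_0$.

By Lemma 3.1 with $G=0$, every admissible rule is responsive, with $\pi_0=\eta/4$.

**Theorem 5.3** *Let $\ell(x;\xi)=\frac\lambda2x^2+\xi x$, where $\xi\sim\mathcal N(0,\omega)$. Take $D_0=4\epsilon$, $n_0\ge\max\{2,s\}$ and $\alpha_k=1/L$. For every $(\rho,\pi_0)$-responsive rule and every $\kappa\ge\kappa_0(\rho,\pi_0)$, we have $N(\epsilon)\ge c\,\kappa s\log\kappa$ with probability at least $0.9$, where $c>0$ is an absolute constant.*

**Proof.** Put $G_k=\lambda x_k$, and assume without loss of generality that $G_0=2\gamma_*$. Then $G_{k+1}=(1-1/\kappa)G_k-e_k/\kappa$, and (2.4) gives $\mathbb E|e_k|\le\gamma_*$.

Let $k_0=\lfloor\kappa/40\rfloor$. With probability at least $0.95$, we have $\sum_{k<k_0}|e_k|/\kappa\le\gamma_*/2$. On this event, $\gamma_*<G_k\le3\gamma_*$ for all $k\le k_0$.

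Let $P_G$ be the law of a batch of size $n$ with mean $G$. Since $\int(dP_0/dP_G)^2dP_G=e^{nG^2/\omega}$, the Cauchy–Schwarz inequality gives

$$P_G(\mathcal A_n)\ge\pi_0^2e^{-nG^2/\omega}.$$

Thus, at any $k\ge1$ with $|G_k|\le3\gamma_*$ and $n_k\le(s\log\kappa)/36$, the sample grows by a factor of at least $\rho$ with conditional probability at least $\pi_0^2\kappa^{-1/2}$. At most $1+\log_\rho\log\kappa$ such increases can occur.

The expected number of these iterations is therefore $O(\sqrt\kappa\log\log\kappa)$. For large $\kappa$, there are at most $k_0/2-1$ of them with probability at least $0.95$. On the intersection of the two events, $N(\epsilon)\ge k_0s\log\kappa/72$. $\square$

Gaussian noise satisfies (2.1) for every $p$, after a change of $\omega$ by a factor depending on $p$. Hence the logarithm in Theorem 5.2 cannot be removed.

The order $\kappa s\log\kappa$ is attainable under a variance bound alone, by the classical device of majority voting [11]. Let $q$ be the least odd integer above $8\log(18\kappa)$. Apply the test to $q$ disjoint groups of $\lfloor n_k/q\rfloor$ gradients from the test batch. Set $\nu_{k+1}=2n_k$ if most groups fail, and $\nu_{k+1}=a\nu_k$ otherwise.

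**Corollary 5.4** *Let $p=2$ and $n_0\ge2q$. The voting rule is $(2,\frac12)$-responsive, and Theorem 5.2 holds for it with $\bar n=Cs\log(2\kappa)+2n_0\sqrt{D_0/\epsilon}$.*

**Proof.** For centered Gaussian data, a group fails when its Student statistic is below $1/\theta$ in absolute value. Every Student distribution with at least one degree of freedom gives $[-1,1]$ probability at least $\frac12$. A majority of the groups therefore fails with probability at least $\frac12$.

If $n_k\|\nabla J(w_k)\|^2\ge48q\omega/\theta^2$, Lemma 5.1 shows that each group fails with probability at most $\frac14$. By Hoeffding's inequality, a majority fails with probability at most $e^{-q/8}\le1/(18\kappa)$. The proof of Theorem 5.2 now applies with $F(\nu)=C'(\omega/\lambda)\nu\log(2\kappa)$. $\square$

## 6 Related Work

Relative error conditions on gradients go back at least to Carter [3], and the statistical test studied here is that of [2]. Friedlander and Schmidt [6] analyze geometrically growing batches. Pasupathy et al. [14] relate prescribed sampling rates to efficiency for general recursions. Those results do not concern the sample sizes generated by the test.

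The closest earlier observation is due to Bollapragada, Byrd and Nocedal [1]. They report that the norm test often enlarges the sample very quickly, and they compare the sizes required at a given point by the exact norm and inner product tests. The effect proved here comes instead from estimation errors that accumulate over many iterations. A recent preprint [15] notes that the test of [2] takes its threshold from the batch under examination and specifies no error probability. We know of no earlier lower bound that separates the implemented test from Corollary 4.3 of [2].

Paquette and Scheinberg [13] and Jin, Scheinberg and Xie [8] analyze adaptive methods under probabilistic accuracy conditions on the oracle. Levy [9] obtains nearly optimal sample complexity for bounded gradients by adapting the steplength together with a batch size that is chosen afresh at each point. Without the test, the statistical part of the cost can be reduced to $O(s)$ [7]. The classical information-theoretic lower bounds [11] thus cannot reveal the factors of $\kappa$ found here.

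Our construction draws on two known probabilistic facts. Chebyshev's inequality is essentially sharp for a sample mean when only the variance is bounded; see Catoni [4]. A self-normalized sum dominated by one term has modulus close to one; see Logan et al. [10].

## 7 Final Remarks

Under a variance bound alone, a geometric schedule does not predict the worst-case cost of the sample variance test. The test can lose a factor of $\kappa$, and for the safeguarded method this loss is exact. The loss arises because a rare gradient can trigger the test and the resulting increase is permanent.

Our hard distribution depends on $\kappa$ and $\epsilon$, as is usual for worst-case bounds. For one fixed distribution with a moment of order $p>2$, the first term of (5.5) dominates as $\epsilon\to0$. The lower bounds also assume an unlimited supply of samples, whereas a finite training set would eventually cap the batch.

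We have not treated exact line searches or the Newton-CG method of [2], and Theorem 5.2 uses both safeguards in (5.2). It would be useful to know the worst-case cost of the capped test when no minimum rate of growth is imposed.
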